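# Minimax rates for outlier-robust estimation on the probability simplex: a proof by redrawing half of an urn

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bateni and Dalalyan determined the minimax rates, in the total-variation, Hellinger and $\mathbb L^2$ distances, for estimating a sparse mean on the probability simplex from contaminated data. We give a short elementary proof of their theorem. The simplification is in the lower bound. We sample $n$ times from a random urn of $2n$ balls and then redraw $n$ balls that were never sampled. The two urns yield the same data, so the triangle inequality bounds the risk of every estimator from below. No packing, reduction to testing or divergence between laws of the sample is needed. The constants are explicit, and the argument also shows that the sample mean is minimax within a factor 6 in every norm. We recover the confidence regions of Bateni and Dalalyan as well.

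## 1. Introduction

Let $P$ be a distribution on the simplex $\Delta^{k-1}=\{v\in\mathbb R_+^k: v_1+\dots+v_k=1\}$. Suppose that its mean $\theta^*$ lies in the set $\Delta_s^{k-1}$ of points with at most $s$ nonzero coordinates. We wish to estimate $\theta^*$ from observations $X_1,\dots,X_n\in\Delta^{k-1}$, obtained from an iid sample of $P$ by corrupting a fraction $\varepsilon$ of it. The loss is one of

$$
d_{\rm TV}(u,\theta)=\tfrac12\|u-\theta\|_1,\qquad d_{\rm H}(u,\theta)=\|\sqrt u-\sqrt\theta\|_2,\qquad d_{\mathbb L^2}(u,\theta)=\|u-\theta\|_2,
$$

with square roots taken coordinatewise. The main theorem of Bateni and Dalalyan (2019), stated there in two halves as Theorems 1 and 2, says that for $2\le s\le k\wedge n$ the minimax risks satisfy

$$
\mathfrak R_{\rm TV}\asymp (s/n)^{1/2}+\varepsilon,\qquad
\mathfrak R_{\rm H}\asymp (s/n)^{1/2}+\varepsilon^{1/2},\qquad
\mathfrak R_{\mathbb L^2}\asymp (1/n)^{1/2}+\varepsilon,
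$$

and that the sample mean $\bar X_n$ attains all three rates.

The upper bounds amount to a variance computation. The work is in the lower bounds, above all in the term $(s/n)^{1/2}$. The usual proofs build a large family of parameters and then quantify how hard it is to tell the corresponding samples apart. We construct instead two random parameters that produce *exactly the same sample*. What remains is to estimate their distance, which is a question about sums of independent variables with values in $\{-1,0,1\}$.

Section 2 fixes the contamination models, and Section 3 discusses earlier proofs and the origin of the ideas used here. The results are stated in Section 4, illustrated in Section 5 and summarized in Section 6. Appendices A–C prove the main theorem without appeal to any outside result. Appendix D treats confidence regions.

## 2. Models of contamination

We use the five models of Bateni and Dalalyan. In each of them, $Y_1,\dots,Y_n$ are iid with law $P$, and $X_i=Y_i$ for all $i$ outside a set $\widehat O$ of outliers.

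### 2.1. Huber's contamination

In the model HC, each $Y_i$ is independently replaced, with probability $\varepsilon$, by a fresh draw from an unknown distribution $Q$ on the simplex. The $X_i$ are then iid with law $(1-\varepsilon)P+\varepsilon Q$.

### 2.2. Adversarial contamination and its submodels

In the model AC, the only constraint is $|\widehat O|\le n\varepsilon$. Both $\widehat O$ and the values of the outliers may depend on $Y_1,\dots,Y_n$. There are three submodels.

- In oblivious contamination (OC), $\widehat O$ is deterministic and the outliers are independent of the $Y_i$.
- Huber's deterministic contamination (HDC) is OC with iid outliers.
- Parameter contamination (PC) is OC with independent outliers, each drawn from another admissible reference distribution.

### 2.3. Worst-case risk

An estimator $\hat\theta$ is a measurable map from $(\Delta^{k-1})^n$ to $\Delta^{k-1}$. We write $R_d^{\rm M}(\varepsilon,\hat\theta)$ for the supremum of $\mathbf E\,d(\hat\theta,\theta^*)$ over all $P$ with mean in $\Delta_s^{k-1}$ and all contaminations allowed by the model M. At $\varepsilon=0$ the models coincide, and we drop the superscript. Every model allows uncontaminated samples (take $Q=P$ or $\widehat O=\varnothing$), so

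$$
R_d^{\rm M}(\varepsilon,\hat\theta)\ge R_d(0,\hat\theta).\tag{1}
$$

## 3. Prior work

Bateni and Dalalyan (2019) prove the uncontaminated lower bound with the Varshamov–Gilbert lemma, a Kullback–Leibler computation and Fano's method (Tsybakov, 2009). They add the contamination term through Theorem 5.1 of Chen, Gao and Ren (2018). A comparison of risks based on Chernoff's inequality then transfers the result from HC to the other models.

The uncontaminated bound is classical and has other proofs. Bayes-risk computations appear in Han, Jiao and Weissman (2015) and Kamath et al. (2015), and for a related loss in Ueno and Wolfer (2026). The simplest proof known to us is Assouad's method, a recent instance of which is in Yoon and Chakraborty (2026, Appendix B.2). One pairs the coordinates, perturbs each pair by a tuned amount, and reduces estimation to one test per pair. One then computes a divergence between neighboring hypotheses, tensorizes it, and converts it into a testing error by the inequalities of Pinsker and Le Cam. Here one coupling and one moment estimate replace these steps.

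The coupling has clear ancestors. Exploiting the randomness of inputs that an algorithm has not read is the idea behind Bakhvalov's (1959) lower bounds for Monte Carlo integration; see Heinrich (2023) for a vector-valued form. It also underlies the no-free-lunch theorem (Shalev-Shwartz and Ben-David, 2014, Theorem 5.1). Treating the empirical measure of a larger sample as the true distribution is the "sample–resample" device of distribution-free inference; see Müller, Luo and Barber (2025). Our contribution is to combine the two: even when every color has been observed many times, half of the balls have not. We are not aware of an earlier proof of these rates along this line.

The other ingredients are known. The upper bounds, and the use of bounded differences for confidence regions, essentially follow Bateni and Dalalyan; see also Canonne (2020). The two-point argument for HC is the simplest case of that of Chen, Gao and Ren. Bounding a first moment from below by second and fourth moments is standard (Berger, 1997). For categorical data, Agrawal (2020, Theorem I.3) proves a stronger inequality than our bound (6). We derive (6) directly by the method of mixtures (Robbins, 1970), with a product mixture as in Kaufmann and Koolen (2021).

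## 4. Minimax rates on the sparse simplex and confidence regions

Three standard comparisons let us pass from one distance to another.

**Proposition 1.** *For $u,\theta\in\Delta^{k-1}$,*
$$
d_{\rm TV}(u,\theta)\le d_{\rm H}(u,\theta)\le \{2d_{\rm TV}(u,\theta)\}^{1/2}.
$$
*If $\theta\in\Delta_s^{k-1}$, then also $d_{\rm TV}(u,\theta)\le \sqrt s\,d_{\mathbb L^2}(u,\theta)$.*

*Proof in Appendix A.*

### 4.1. Upper bounds for the sample mean

**Theorem 1.** *For all positive integers $k,s,n$, all $\varepsilon\in[0,1]$ and each of the five models* M,

$$
\begin{aligned}
R^{\rm M}_{\rm TV}(\varepsilon,\bar X_n)&\le (s/n)^{1/2}+\varepsilon,\\
R^{\rm M}_{\rm H}(\varepsilon,\bar X_n)&\le (s/n)^{1/2}+(2\varepsilon)^{1/2},\\
R^{\rm M}_{\mathbb L^2}(\varepsilon,\bar X_n)&\le (1/n)^{1/2}+\sqrt2\,\varepsilon.
\end{aligned}
$$

*Proof in Appendix B.*

The case M = AC contains Theorem 1 of Bateni and Dalalyan.

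### 4.2. Lower bounds for all estimators

**Theorem 2.** *Let $2\le s\le k\wedge n$ and $\varepsilon\in[0,1]$. Every estimator $\hat\theta$ satisfies*

$$
\begin{aligned}
R^{\rm M}_{\rm TV}(\varepsilon,\hat\theta)&\ge c\{(s/n)^{1/2}+\varepsilon\},\\
R^{\rm M}_{\rm H}(\varepsilon,\hat\theta)&\ge c\{(s/n)^{1/2}+\varepsilon^{1/2}\},\\
R^{\rm M}_{\mathbb L^2}(\varepsilon,\hat\theta)&\ge c\{(1/n)^{1/2}+\varepsilon\},
\end{aligned}
$$

*with $c=1/18$ for* M = HC *and $c=1/22$ for the other four models.*

*Proof in Appendix C.*

The case M = HC is Theorem 2 of Bateni and Dalalyan, without their conditions $k\ge3$ and $n\ge n_0$. The condition $s\ge2$ appears in their proof, though not in their statement. It is necessary: if $s=1$ and $\varepsilon=0$, then $X_1=\theta^*$ almost surely and the minimax risk is zero.

The proof rests on the following inequality, which bounds the risk of any estimator from below by the fluctuations of the sample mean.

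**Proposition 2.** *Let $\|\cdot\|$ be a norm on $\mathbb R^k$, and let $P$ be a distribution on the simplex with mean in $\Delta_s^{k-1}$. Let $\bar Y_n$ and $\bar Y_n'$ be the means of two independent iid samples of size $n$ from $P$. Then every estimator satisfies*

$$
R_{\|\cdot\|}(0,\hat\theta)\ge\tfrac14\,\mathbf E\|\bar Y_n-\bar Y_n'\|.
$$

*Proof in Appendix A.*

As a by-product, the near-optimality of the sample mean can be proved without computing any rate.

**Corollary.** *For every norm, every $n\ge1$, $2\le s\le k$ and $\varepsilon\in[0,1]$,*

$$
R^{\rm AC}_{\|\cdot\|}(\varepsilon,\bar X_n)\le 6\,\inf_{\hat\theta}R^{\rm HC}_{\|\cdot\|}(\varepsilon,\hat\theta).
$$

*Proof in Appendix C.*

### 4.3. Confidence regions

The next result is not needed for the minimax rates. We include it so that all three theorems of Bateni and Dalalyan are covered.

**Theorem 3.** *Let $\theta^*\in\Delta_s^{k-1}$ and $\delta\in(0,1)$. In each of the five models, each of the following inequalities holds with probability at least $1-\delta$:*

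$$
\begin{aligned}
d_{\mathbb L^2}(\bar X_n,\theta^*)&\le (1/n)^{1/2}+\sqrt2\,\varepsilon+\{\log(1/\delta)/n\}^{1/2},\\
d_{\rm TV}(\bar X_n,\theta^*)&\le (s/n)^{1/2}+\varepsilon+\{\log(1/\delta)/(2n)\}^{1/2},\\
d_{\rm H}(\bar X_n,\theta^*)&\le \{(2/n)\log(3^{s+1}/\delta)\}^{1/2}+(2\varepsilon)^{1/2}.
\end{aligned}
$$

*Proof in Appendix D.*

None of these radii exceeds its counterpart in their Theorem 3. For the Hellinger distance this follows from $2\log(3^{s+1}/\delta)\le 3.2^2\,s\log(2s/\delta)$.

## 5. Illustration on a small example

The table shows one outcome of the coupling behind Proposition 2, with $n=4$ and three colors. The sampled positions are $2,5,2,7$. The first four unsampled positions, $1,3,4,6$, are redrawn.

| Position | 1 | **2** | 3 | 4 | **5** | 6 | **7** | 8 | Color frequencies |
|---|---|---|---|---|---|---|---|---|---|
| First urn | 1 | **3** | 2 | 1 | **2** | 3 | **3** | 1 | $(3,2,3)/8$ |
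| Second urn | 2 | **3** | 2 | 3 | **2** | 2 | **3** | 1 | $(1,4,3)/8$ |

Both urns give the data $3,2,3,3$, while their frequency vectors are at total-variation distance $1/4$. Any estimate therefore misses one of them by at least $1/8$.

## 6. Summary and conclusion

Both terms of the minimax rates come from pairs of parameters that account for the same data. For the contamination term, the two parameters disagree about which observations are outliers. For the sampling term, they disagree about the unsampled half of an urn. That half fluctuates like a sample of size $n$, which explains why no estimator can improve on the worst-case risk of the sample mean by more than a constant factor.

## Appendix A. Proofs of propositions

We will use repeatedly that if $Y\sim P$ and $\theta_j^*=0$, then the $j$th coordinate of $Y$ vanishes almost surely, since it is nonnegative with mean zero.

**Proof of Proposition 1.** Write $|u_j-\theta_j|=|\sqrt{u_j}-\sqrt{\theta_j}|\,(\sqrt{u_j}+\sqrt{\theta_j})$. Since $\|\sqrt u+\sqrt\theta\|_2\le2$, the Cauchy–Schwarz inequality gives $d_{\rm TV}\le d_{\rm H}$. The second factor is at least the first, which gives $d_{\rm H}^2\le2d_{\rm TV}$. For the last claim, apply Cauchy–Schwarz to $d_{\rm TV}(u,\theta)=\sum_{j:\theta_j>0}(\theta_j-u_j)_+$. ∎

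**Proof of Proposition 2.** Put $R=R_{\|\cdot\|}(0,\hat\theta)$. Fill an urn $Z=(Z_1,\dots,Z_{2n})$ with iid draws from $P$. Independently, choose iid uniform positions $I=(I_1,\dots,I_n)$ in $\{1,\dots,2n\}$, and set

$$
X=(Z_{I_1},\dots,Z_{I_n}),\qquad \theta=\frac1{2n}\sum_{\ell=1}^{2n}Z_\ell .
$$

Given $Z$, the vector $X$ is an iid sample from the empirical distribution of the urn. The mean of that distribution is $\theta$, which is almost surely $s$-sparse. Hence $\mathbf E\|\hat\theta(X)-\theta\|\le R$.

At least $n$ positions do not occur in $I$. Replace the balls at the first $n$ of them by fresh independent draws from $P$. Call the new urn $Z'$ and its mean $\theta'$. Given $I$, the entries of $Z'$ are still iid with law $P$, so $(Z',I)$ has the same law as $(Z,I)$. The sample read from $Z'$ at the positions $I$ is still $X$. Hence $\mathbf E\|\hat\theta(X)-\theta'\|\le R$ as well.

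By the triangle inequality,

$$
2R\ge\mathbf E\|\theta-\theta'\|=\tfrac12\,\mathbf E\|\bar Y_n-\bar Y_n'\|.
$$

The equality holds because, given $I$, the vector $2n(\theta-\theta')$ is the sum of the $n$ removed balls minus the sum of their $n$ replacements, and these $2n$ balls are iid with law $P$. ∎

## Appendix B. Proof of the upper bounds

**Proof of Theorem 1.** Put $\hat\varepsilon=|\widehat O|/n$, so that $\mathbf E\hat\varepsilon\le\varepsilon$ in every model. We have $\bar X_n-\bar Y_n=n^{-1}\sum_{i\in\widehat O}(X_i-Y_i)$, and the simplex has diameter at most $1$ for $d_{\rm TV}$ and $\sqrt2$ for $d_{\mathbb L^2}$. Together with Proposition 1, this gives

$$
d_{\rm TV}(\bar X_n,\bar Y_n)\le\hat\varepsilon,\qquad
d_{\rm H}(\bar X_n,\bar Y_n)\le(2\hat\varepsilon)^{1/2},\qquad
d_{\mathbb L^2}(\bar X_n,\bar Y_n)\le\sqrt2\,\hat\varepsilon.\tag{2}
$$

The coordinates of $Y_1$ lie in $[0,1]$, so $\operatorname{Var}(\bar Y_{n,j})\le\theta_j^*/n$. Consequently,

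$$
\mathbf E\,d^2_{\mathbb L^2}(\bar Y_n,\theta^*)\le\frac1n,\qquad
\mathbf E\,d^2_{\rm TV}(\bar Y_n,\theta^*)\le\mathbf E\,d^2_{\rm H}(\bar Y_n,\theta^*)
\le\sum_{j:\theta_j^*>0}\frac{\operatorname{Var}(\bar Y_{n,j})}{\theta_j^*}\le\frac sn.\tag{3}
$$

The theorem follows from (2) and (3) by the triangle inequality and Jensen's inequality. ∎

## Appendix C. Proof of the lower bounds

Let $e_1,\dots,e_k$ be the vertices of the simplex, and let $P_\theta$ be the distribution giving mass $\theta_j$ to $e_j$. Its mean is $\theta$.

**Proof of Theorem 2.** Fix an estimator, a distance $d$ and a model, and put $R=R_d^{\rm M}(\varepsilon,\hat\theta)$. Write the claim as $R\ge c(a+b)$, where $a$ is the term involving $n$ and $b$ the term involving $\varepsilon$.

*The sampling term.* Apply Proposition 2 with $P$ uniform on $\{e_1,\dots,e_s\}$. Each of the first $s$ coordinates of $n(\bar Y_n-\bar Y_n')$ has the law of a sum $S$ of $n$ iid symmetric variables with values in $\{-1,0,1\}$. Expanding the powers gives

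$$
v:=\mathbf ES^2=\frac{2n}s\Big(1-\frac1s\Big)\ge\frac ns\ge1,\qquad
\mathbf ES^4\le v+3v^2\le4v^2 .
$$

By Hölder's inequality $v^3\le(\mathbf E|S|)^2\,\mathbf ES^4$, so $\mathbf E|S|\ge\frac12\sqrt v\ge\frac12(n/s)^{1/2}$. Therefore

$$
R_{\rm TV}(0,\hat\theta)\ge\frac14\cdot\frac s{2n}\,\mathbf E|S|\ge\frac1{16}(s/n)^{1/2}.\tag{4}
$$

By (1) and Proposition 1, it follows that $a\le16R$ for all three distances and all models.

*The contamination term under* HC. For $t\in[0,1]$, the point $\theta_t=(1-t)e_1+te_2$ lies in $\Delta_s^{k-1}$ and satisfies

$$
d_{\rm TV}(e_1,\theta_t)=t,\qquad d_{\rm H}(e_1,\theta_t)\ge t^{1/2},\qquad d_{\mathbb L^2}(e_1,\theta_t)=\sqrt2\,t.\tag{5}
$$

The law $P_{\theta_\varepsilon}=(1-\varepsilon)P_{e_1}+\varepsilon P_{e_2}$ is both an uncontaminated law with parameter $\theta_\varepsilon$ and a contaminated law with parameter $e_1$. The triangle inequality gives $b\le d(e_1,\theta_\varepsilon)\le2R$. Hence $a+b\le18R$, which proves the theorem for HC.

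*The contamination term in the other models.* Call $x\in\{e_1,e_2\}^n$ *light* if at most $n\varepsilon$ of its entries equal $e_2$. Each of the four models can produce a given light $x$ with probability one, using the reference law $P_{e_1}$ and outliers drawn from $P_{e_2}$. Thus $d(\hat\theta(x),e_1)\le R$ for every light $x$.

By Markov's inequality, an uncontaminated sample from $P_{\theta_{\varepsilon/2}}$ is light with probability at least $1/2$. It follows that $R\ge\frac12\{d(e_1,\theta_{\varepsilon/2})-R\}$. By (5), $b\le2d(e_1,\theta_{\varepsilon/2})\le6R$, and so $a+b\le22R$. ∎

**Proof of the Corollary.** By convexity, the diameter $D$ of the simplex is attained at two vertices, which we may label $e_1,e_2$. As in (2),

$$
R^{\rm AC}_{\|\cdot\|}(\varepsilon,\bar X_n)\le\sup_P\mathbf E\|\bar Y_n-\theta^*\|+\varepsilon D.
$$

Let $R=R^{\rm HC}_{\|\cdot\|}(\varepsilon,\hat\theta)$ for any estimator $\hat\theta$. Jensen's inequality, Proposition 2 and (1) give $\mathbf E\|\bar Y_n-\theta^*\|\le\mathbf E\|\bar Y_n-\bar Y_n'\|\le4R$. The two-point argument for HC gives $\varepsilon D=\|e_1-\theta_\varepsilon\|\le2R$. ∎

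## Appendix D. Proof of the bounds with high probability

**Proof of Theorem 3.** *The $\mathbb L^2$ and* TV *distances.* We use the bounded differences inequality (Boucheron, Lugosi and Massart, 2013, Theorem 6.2). It states that if a function $f$ of $n$ independent variables changes by at most $\gamma$ when any one variable is changed, then $\mathbf P(f>\mathbf Ef+t)\le e^{-2t^2/(n\gamma^2)}$ for $t>0$.

The distance from a sample mean to $\theta^*$ has this property, with $\gamma=\sqrt2/n$ for $d_{\mathbb L^2}$ and $\gamma=1/n$ for $d_{\rm TV}$. Under HC, apply the inequality to the $X_i$ and use Theorem 1. In the other models, apply it to the $Y_i$ and use (2), (3) and $\hat\varepsilon\le\varepsilon$.

*The Hellinger distance.* We first show that every iid sample on a simplex with $s$-sparse mean $\theta^*$ satisfies

$$
\mathbf E\exp\{n\,d_{\rm H}^2(\bar Y_n,\theta^*)/2\}\le3^s.\tag{6}
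$$

Let $j$ range over the support of $\theta^*$. Put $\alpha_j=(n\theta_j^*)^{1/2}$, $A_j=(n\bar Y_{n,j})^{1/2}$ and

$$
L_j(t)=(t/\alpha_j)^{2A_j^2}\,e^{\alpha_j^2-t^2},\qquad t>0.
$$

For positive numbers $u_j$, the weighted arithmetic–geometric mean inequality gives

$$
\mathbf E\prod_ju_j^{Y_{1,j}}\le\sum_j\theta_j^*u_j\le\exp\Big\{\sum_j\theta_j^*(u_j-1)\Big\}.
$$

Taking $u_j=(t_j/\alpha_j)^2$ and using the independence of the $Y_i$, we get

$$
\mathbf E\prod_jL_j(t_j)\le1\qquad\text{for all }t_j>0.\tag{7}
$$

If $t>0$ lies between $\alpha_j$ and $A_j$, then $(A_j^2-t^2)\log(t/\alpha_j)\ge0$. Since $\log x\ge1-1/x$, every such $t$ satisfies

$$
\log L_j(t)\ge2t^2\log(t/\alpha_j)+\alpha_j^2-t^2\ge(t-\alpha_j)^2 .
$$

As $L_j(\alpha_j)=1$, it follows that

$$
\begin{aligned}
e^{(A_j-\alpha_j)^2/2}&=1+\int_{\alpha_j\wedge A_j}^{\alpha_j\vee A_j}|t-\alpha_j|\,e^{(t-\alpha_j)^2/2}\,dt\\
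&\le L_j(\alpha_j)+\int_0^\infty L_j(t)\,|t-\alpha_j|\,e^{-(t-\alpha_j)^2/2}\,dt .
\end{aligned}
$$

The last expression is the integral of $L_j$ against a deterministic measure of mass at most $3$. Multiplying over $j$ and applying Tonelli's theorem and (7) proves (6).

By Markov's inequality, $d_{\rm H}^2(\bar Y_n,\theta^*)\le(2/n)\log(3^s/\delta)$ with probability at least $1-\delta$. Combined with (2), this proves the claim for AC and its submodels.

Under HC, let $\pi$ be the linear map that keeps the coordinates in the support of $\theta^*$ and adds all the others into one extra coordinate. Then $d_{\rm H}(\pi u,\pi\theta^*)=d_{\rm H}(u,\theta^*)$ for every $u$ in the simplex. The vectors $\pi X_i$ are iid and have at most $s+1$ coordinates. Their mean $m$ satisfies $d_{\rm TV}(m,\pi\theta^*)\le\varepsilon$, so

$$
d_{\rm H}(\bar X_n,\theta^*)\le d_{\rm H}(\pi\bar X_n,m)+(2\varepsilon)^{1/2}.
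$$

Applying (6) and Markov's inequality to the $\pi X_i$, with $s+1$ in place of $s$, finishes the proof. ∎
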